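# A Short Proof of Exact Recovery for Normalized Spectral Map Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Map synchronization asks for consistent correspondences among many objects, given corrupted correspondences along the edges of a graph. Shen, Huang, Srebro and Sanghavi showed that rounding the leading eigenvectors of a normalized data matrix solves this problem exactly on a fixed, well-connected graph. We give a short proof of their theorem. The key block-wise eigenvector bound follows from two identities between spectral projectors, together with the inequalities of Weyl and Davis–Kahan and the matrix Hoeffding inequality. The proof has no series expansion, alignment of eigenbases or bootstrap, and it lowers the factor $\ln^3 n$ in the recovery condition to $\sqrt{\ln n}$. We also examine an eigenvalue margin that the original proof assumes and the printed theorem omits. The printed theorem holds outside one narrow parameter window, and inside that window we give a counterexample.

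## 1 Introduction

Matching feature points across a collection of images or shapes usually begins with maps estimated for one pair at a time. Many of these maps are wrong. *Map synchronization* corrects them by using the fact that the true maps compose to the identity around every cycle. The standard approaches include semidefinite programming [1] and spectral rounding [2].

Shen, Huang, Srebro and Sanghavi [3] proved exact recovery for a normalized spectral method, NormSpecSync, on a fixed observation graph. The difficulty is that every block of the leading eigenvectors must be accurate, while classical perturbation theory controls only the total error. Their proof expands $O(\log n)$ powers of the data matrix and bounds the terms by nested recursions, in a chain of seven lemmas. Bajaj et al. [4] later gave guarantees for the more general problem of joint mapping and clustering.

The work closest to ours uses the leave-one-out method of Zhong and Boumal [5] and Abbe, Fan, Wang and Zhong [6]. Ling [7] applied it to corrupted permutations on the complete graph. Nguyen and Zhang [8] applied it to permutations with Gaussian noise on an Erdős–Rényi graph. Neither result covers the fixed graphs of [3], and the general theorem of [6] assumes an independence between scalar rows that permutation blocks lack. For eigenspaces, the method usually aligns the empirical, leave-one-out and population bases by auxiliary matrices and tracks the errors this creates (see [8, Section 3.3]). It is typically closed by a bootstrap, that is, an inequality with the unknown block-wise norm on both sides.

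Our proof also leaves one object out, but it needs neither alignment nor bootstrap. Let $\Pi$ be the leading spectral projector. Delete the block row $h$ of one object, together with its column, and let $\Pi'$ be the new projector. One identity shows that $h\Pi'$ is close to its noiseless value. Because $\Pi'$ vanishes on the deleted object, $h\Pi'$ is also the *entire* Davis–Kahan residual, so $\|\Pi-\Pi'\|\le4\|h\Pi'\|$. A second identity then shows that the corresponding block row of $\Pi$ is $h\Pi'$ up to a small relative error. Each estimate uses only the preceding ones. The complete argument, with constants, is Appendix A.

Several ingredients are borrowed. Zeroing a row and column appears in [6, 8], and evaluating the Davis–Kahan residual on a leave-one-out eigenvector appears in [5]. Zhang and Zhou [9] bound the movement of a singular subspace by the projection of the deleted column, in the same spirit as our bound on $\Pi-\Pi'$. The rounding step and the special role of the all-ones direction come from [3]. Our contributions are the reduction of the block-wise bound to the two identities and the analysis of the eigenvalue margin in Appendix B.

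## 2 Algorithm

We fix notation in Section 2.1 and recall the method of [3] in Section 2.2.

### 2.1 Problem Setup

There are $n$ objects with $m\ge2$ points each. Let $\mathcal P_m$ be the set of $m\times m$ permutation matrices. The true maps are $X_iX_j^T$ for unknown $X_1,\dots,X_n\in\mathcal P_m$. For each edge $i\sim j$ of a fixed connected simple graph $\mathcal G$, we observe $X^{\rm in}_{ij}=(X^{\rm in}_{ji})^T\in\mathcal P_m$.

Let $d_i$ be the degree of $i$, and put
$$d=d_{\min}=\min_i d_i,\qquad v=\sum_i d_i=n\,d^{\rm avg},\qquad s_i=\sqrt{d_i/v}.$$
The normalized adjacency matrix $\bar A$ has entries $1/\sqrt{d_id_j}$ on edges and zero elsewhere. Its spectrum lies in $[-1,1]$, and the unit vector $s$ satisfies $\bar As=s$. Let $\rho$ be its second largest eigenvalue. The appendix of [3] uses the second largest absolute value instead, which only strengthens the hypotheses below.

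Throughout, $\|\cdot\|$ is the spectral norm and $\lambda_k$ is the $k$-th largest eigenvalue. "W.h.p." means with probability tending to one.

### 2.2 Algorithm

NormSpecSync forms the matrix $X^{\rm obs}$ with blocks $X^{\rm in}_{ij}/\sqrt{d_id_j}$ on edges and zero elsewhere. It then takes two steps.

1. Compute a matrix $W\in\mathbb R^{nm\times m}$ of orthonormal eigenvectors for the $m$ largest eigenvalues of $X^{\rm obs}$.
2. Let $\hat X_i$ maximize $\langle X,(WW^T)_{i1}\rangle$ over $X\in\mathcal P_m$, and return the maps $\hat X_i\hat X_j^T$.

## 3 Analysis

### 3.1 Noise Model

Independently on each edge, $X^{\rm in}_{ij}$ is the true map with probability $p$ and a uniformly random permutation otherwise. Conjugation by $\operatorname{diag}(X_1,\dots,X_n)$ preserves the law of the corruptions and commutes with both steps of the algorithm. We may therefore assume that every $X_i=I_m$.

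Put $r=m-1$, and let the columns of $Q\in\mathbb R^{m\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Permutations fix $\mathbf 1$ and preserve $\mathbf 1^\perp$, so
$$X^{\rm obs}=\bar A\otimes\tfrac1m\mathbf 1\mathbf 1^T+p\,(I_n\otimes Q)H(I_n\otimes Q)^T,\qquad H_{ij}:=p^{-1}Q^TX^{\rm obs}_{ij}Q. \tag{1}$$
Thus $X^{\rm obs}$ is the orthogonal direct sum of $\bar A$ and $pH$. On each edge, $Q^TX^{\rm in}_{ij}Q$ is an orthogonal matrix with mean $pI_r$. We write
$$\bar H=\mathbb EH=\bar A\otimes I_r,\qquad N=H-\bar H,\qquad S=s\otimes I_r .$$
The matrix $\bar H$ has eigenvalue $1$ on the $r$ orthonormal columns of $S$, and its other eigenvalues are at most $\rho$.

### 3.2 Main Theorem

**Theorem 3.1.** *Fix $m\ge2$ and any $C>0$, and let $n\to\infty$. Suppose that*
$$d_{\min}=\Omega(\sqrt n\ln^3n),\quad d^{\rm avg}=O(d_{\min}),\quad \rho<\min\{p,\tfrac12\},\quad p>C\,\frac{\ln^3n}{d_{\min}/\sqrt n}. \tag{2}$$
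*Then NormSpecSync recovers all the true maps w.h.p. in each of the following cases:*

*(i) $\rho/p+\|N\|<1$ w.h.p.;*

*(ii) $n(p-\rho)+n/(p\,d^{\rm avg})\to\infty$.*

***Remark* 1.** The printed Theorem 3.1 of [3] lists only (2). Its proof also assumes the inequality in (i), as part of assumption (27) of the supplement, whose matrix $\bar N$ has the same norm as our $N$. That proof also treats $m$ as fixed, absorbing $\sqrt m$ into the constants of its equation (173). So case (i) contains the theorem as proved in [3], and it does not use our Appendix B.

***Remark* 2.** Case (ii) goes beyond the original proof. It gives the printed statement unless, along a subsequence, all three of
$$p=\Omega(1),\qquad d^{\rm avg}=\Omega(n),\qquad p-\rho=O(1/n)$$
hold at once. Some exception is unavoidable: Proposition B.1 gives an example in this window for which the printed statement is false.

**Proof Roadmap.** As in [3], we combine a statement about rounding with a block-wise bound.

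**Proposition 3.1.** *If $\|Y-I_m\|<\frac12$, then $I_m$ is the unique maximizer of $\langle X,Y\rangle$ over $X\in\mathcal P_m$.*

**Proof.** The diagonal entries of $Y$ exceed $\frac12$, and all other entries are less than $\frac12$. ∎

Let $\Pi$ be the orthogonal projector onto the $r$ leading eigenvectors of $H$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *Suppose that $\rho\le\frac12$ and*
$$p\ \ge\ 2000\,\frac{\sqrt{m\,v\ln(mn)}}{d^{3/2}}. \tag{3}$$
*Then, with probability at least $1-6(mn)^{-2}$, we have $\|N\|\le\frac1{200}$ and*
$$\Big\|\frac{\Pi_{ij}}{s_is_j}-I_r\Big\|<\frac13\qquad\text{for all }i,j.$$

**Proof of Theorem 3.1.** Under (2), the right side of (3) is $O(\sqrt{n\ln n}/d)$, so Lemma 3.1 applies for large $n$. By Weyl's inequality,
$$\lambda_r(H)\ge1-\|N\|,\qquad \lambda_{r+1}(H)\le\tfrac12+\|N\|.$$
In case (i), the first bound gives, w.h.p.,
$$p\lambda_r(H)>\rho. \tag{4}$$
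In case (ii), (4) is Lemma B.2.

By (1) and (4), the eigenvalue $1$ of $\bar A$ and the $r$ leading eigenvalues of $pH$ lie strictly above all other eigenvalues of $X^{\rm obs}$. Hence
$$\frac{(WW^T)_{i1}}{s_is_1}=\tfrac1m\mathbf 1\mathbf 1^T+Q\,\frac{\Pi_{i1}}{s_is_1}\,Q^T=I_m+Q\Big(\frac{\Pi_{i1}}{s_is_1}-I_r\Big)Q^T .$$
This is within $\frac13$ of $I_m$, so Proposition 3.1 gives $\hat X_i=I_m$ for every $i$. ∎

**Size of the threshold.** The proof uses (2) only through (3) and $\rho<\min\{p,\frac12\}$. So $\ln^3n$ may be replaced by $\sqrt{\ln n}$ if $C$ is large enough. On a clique with $m$ fixed, this matches the order obtained by Ling [7], whose dependence on $m$ is better than ours.

**Inexact eigenvectors.** Since $s_is_1\ge d/v$, the slack between $\frac13$ and $\frac12$ tolerates an error of $d/(6v)=\Theta(1/n)$ in the spectral norm of $WW^T$. Any eigensolver run to that accuracy returns the same maps.

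## 4 Conclusions

Exact recovery for NormSpecSync rests on one quantity, the deleted block row multiplied by the projector of the remaining matrix. It concentrates because its two factors are independent. It also bounds the effect of the deletion, and so it determines the corresponding block row of the full projector. The condition $\rho<p$ plays no part in this estimate. It serves only to keep the informative eigenvectors among the first $m$.

## A Proof of Lemma 3.1

**Standard tools.** Besides Weyl's inequality $|\lambda_k(K)-\lambda_k(L)|\le\|K-L\|$, we use two results.

*Matrix Hoeffding* [10, Theorem 1.3]. Let $Y_k$ be independent, centered, symmetric $q\times q$ matrices. Suppose $Y_k^2\preceq V_k$ for deterministic $V_k$ with $\|\sum_kV_k\|\le\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2q\,e^{-t^2/(8\sigma^2)}.$$
For nonsymmetric $r\times r$ summands with $\|Y_k\|\le a_k$, applying this to $\left(\begin{smallmatrix}0&Y_k\\Y_k^T&0\end{smallmatrix}\right)$ gives the same bound with $q=2r$ and $\sigma^2=\sum_ka_k^2$.

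*Davis–Kahan* [11]. Let $\Pi_K,\Pi_L$ project onto the $r$ leading eigenvectors of symmetric matrices $K,L$. If $\lambda_r(L)-\lambda_{r+1}(K)\ge\delta>0$, then
$$\|\Pi_K-\Pi_L\|\le\|(K-L)\Pi_L\|/\delta .$$

**Delete one object.** Put
$$\varepsilon=\frac{10\sqrt{\ln(mn)}}{p\sqrt d},\qquad \eta=\frac{\varepsilon\sqrt{mv}}{d}.$$
By (3), $v\ge d^2$ and $s_i\ge\sqrt{d/v}$, we have
$$\varepsilon\le\eta\le\tfrac1{200},\qquad \varepsilon\sqrt{m/d}\le\eta s_i. \tag{5}$$

Fix $i$, and let $E_i=e_i^T\otimes I_r$ select block row $i$. Define
$$h=E_iH,\qquad \bar h=E_i\bar H,\qquad H'=H-E_i^Th-h^TE_i .$$
Since $H_{ii}=0$, the matrix $H'$ is $H$ with block row and column $i$ set to zero. Choose $r$ leading orthonormal eigenvectors $U'$ of $H'$ as a function of $H'$ alone, and let $\Pi'=U'U'^T$. Then $U'$ is independent of $h$.

We have $hh^T=\sum_{j\sim i}(p^2d_id_j)^{-1}I_r$, and likewise for $\bar h$ without the factor $p^2$. Therefore
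$$\|h\|\le\frac1{p\sqrt d}\le\frac\varepsilon2,\qquad\|\bar h\|\le\frac1{\sqrt d}. \tag{6}$$

**Bound the noise.** We claim that, with probability at least $1-6(mn)^{-2}$,
$$\|N\|\le\varepsilon\qquad\text{and}\qquad\|(h-\bar h)\Pi'\|\le\varepsilon\sqrt{r/d}\quad\text{for every }i. \tag{7}$$
Both bounds use $\|N_{jk}\|\le2/(p\sqrt{d_jd_k})$.

For the first, write $N$ as a sum of independent symmetric matrices, one for each edge $jk$. The square of that summand is at most
$$\frac4{p^2d_jd_k}\,(e_je_j^T+e_ke_k^T)\otimes I_r,$$
so we may take $\sigma^2=4/(p^2d)$.

For the second, condition on $H'$ and write $(h-\bar h)U'=\sum_{j\sim i}N_{ij}U'_j$, where $U'_j$ is the $j$-th block of $U'$. The $j$-th summand has norm at most $2\|U'_j\|_F/(pd)$, and $\sum_j\|U'_j\|_F^2=r$. So we may take $\sigma^2=4r/(pd)^2$.

In both cases $t^2/(8\sigma^2)=\varepsilon^2p^2d/32>3\ln(mn)$. The total failure probability is at most $(2nr+4nr)(mn)^{-3}$, which proves the claim.

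The rest of the proof is deterministic. By (6) and (7), each of $H,H',\bar H$ is within $2\varepsilon\le\frac18$ of $\bar H$. Each therefore has $\lambda_r\ge\frac78$ and $\lambda_{r+1}\le\frac58$, and Davis–Kahan applies to any two of them with $\delta=\frac14$.

**Compare $h\Pi'$ with the ground truth.** Since $\bar hS=E_iS=s_iI_r$,
$$h\Pi'-s_iS^T=(h-\bar h)\Pi'+\bar h\,(\Pi'-SS^T). \tag{8}$$
Davis–Kahan gives $\|\Pi'-SS^T\|\le8\varepsilon$. By (5)–(7),
$$\|h\Pi'-s_iS^T\|\le\varepsilon\sqrt{r/d}+8\varepsilon/\sqrt d\le9\eta s_i. \tag{9}$$
In particular, $\|h\Pi'\|\le2s_i$.

**Compare $E_i\Pi$ with $h\Pi'$.** We have $E_iH'=0$, and the $r$ leading eigenvalues of $H'$ are nonzero, so $E_i\Pi'=0$. Hence $(H-H')\Pi'=E_i^Th\Pi'$, and Davis–Kahan gives
$$\|\Pi-\Pi'\|\le4\|h\Pi'\|\le8s_i .$$
Because $E_i\Pi'=0$ and $\Pi$ commutes with $H$, we have $E_i(\Pi-\Pi')(I-H)\Pi=E_i\Pi-h\Pi$. Thus
$$E_i\Pi-h\Pi'=E_i(\Pi-\Pi')(I-H)\Pi+h\,(\Pi-\Pi'). \tag{10}$$
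By Weyl's inequality, the $r$ leading eigenvalues of $H$ are within $\varepsilon$ of $1$, so $\|(I-H)\Pi\|\le\varepsilon$. Also $\|h\|\le\varepsilon$. Therefore
$$\|E_i\Pi-h\Pi'\|\le2\varepsilon\cdot8s_i\le16\eta s_i. \tag{11}$$

**Multiply two block rows.** By (9) and (11), $E_i\Pi=s_i(S^T+\Delta_i)$ with $\|\Delta_i\|\le25\eta\le\frac18$, for every $i$. Since $\Pi_{ij}=(E_i\Pi)(E_j\Pi)^T$ and $S^TS=I_r$,
$$\Big\|\frac{\Pi_{ij}}{s_is_j}-I_r\Big\|\le\frac18+\frac18+\frac1{64}<\frac13. \qquad ∎$$

## B Ordering of the Eigenvalues

This appendix studies (4) when the margin assumed in [3] is dropped. Throughout, $m$ is fixed and (2) holds, so $\|N\|\le\frac1{200}$ w.h.p. by Lemma 3.1.

For $i\sim j$, put $Z_{ij}=Q^TX^{\rm in}_{ij}Q-pI_r$. These matrices are centered and independent across edges. They satisfy $\|Z_{ij}\|\le2$ and $\mathbb EZ_{ij}^TZ_{ij}=(1-p^2)I_r$. Block $i$ of $pNS$ is $(d_iv)^{-1/2}\sum_{j\sim i}Z_{ij}$, so
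$$B:=pS^TNS=\frac1v\sum_i\sum_{j\sim i}Z_{ij},\qquad F:=p^2S^TN^2S=\frac1v\sum_i\frac1{d_i}\sum_{j,k\sim i}Z_{ij}^TZ_{ik}.$$

**Lemma B.1.** *We have $\mathbb E\|B\|^2=O(1/v)$. If $p\le\frac34$, then w.h.p. $\frac13I_r\preceq d^{\rm avg}F\preceq2I_r$.*

**Proof.** Each entry of $vB$ is a sum of $v/2$ independent, centered, bounded variables. This gives the first claim.

The mean of $vF$ is $(1-p^2)nI_r$. Label its term $(i,j,k)$ by the set of edges $\{ij,ik\}$. Each label occurs twice. Terms with different labels have uncorrelated entries: either both labels are single edges and the terms are independent, or one term is linear in a centered edge variable absent from the other. So each entry of $vF$ has variance $O(\sum_id_i^{-2}d_i^2)=O(n)$. By Chebyshev's inequality, $d^{\rm avg}F-(1-p^2)I_r\to0$ in probability. Finally, $\frac7{16}\le1-p^2\le1$. ∎

**Lemma B.2.** *In case (ii) of Theorem 3.1, $p\lambda_r(H)>\rho$ w.h.p.*

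**Proof.** If $p>\frac34$ or $\rho\le0$, the bound $\lambda_r(H)\ge\frac78$ suffices. So assume $p\le\frac34$ and $\rho>0$.

Let $K=p(H+I)$. Its eigenvalues are all at least $-p\|N\|$, and its $r$ largest exceed $p$. Hence $\lambda_r(K^2)=(p+p\lambda_r(H))^2$. Since $KS=2pS+pNS$, the min–max principle gives
$$(p+p\lambda_r(H))^2\ge\lambda_{\min}(S^TK^2S)=\lambda_{\min}(4p^2I_r+4pB+F).$$
Now $4p^2-(p+\rho)^2\ge3p(p-\rho)$. By Lemma B.1, w.h.p.,
$$(p+p\lambda_r(H))^2-(p+\rho)^2\ \ge\ p\Big(3(p-\rho)+\frac1{3p\,d^{\rm avg}}-4\|B\|\Big).$$
Put $x=\sqrt{n/d^{\rm avg}}\ge1$. As $\mathbb E\|B\|^2=O(1/v)$, the right side is positive w.h.p. provided that
$$\sqrt v\,\Big(p-\rho+\frac1{p\,d^{\rm avg}}\Big)=\frac{n(p-\rho)}x+\frac xp\ \longrightarrow\ \infty .$$
If this quantity were bounded along a subsequence, then so would be $x$, $1/p$ and $n(p-\rho)$. That contradicts (ii). ∎

**Proposition B.1.** *For $m=2$ and $p=\frac25$, there are regular graphs satisfying (2), for every $C$, with the following property. With probability bounded away from zero, every block of $WW^T$ is a multiple of $\mathbf 1\mathbf 1^T$.*

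**Proof.** Take the vertex set $\{1,2,3\}^2\times\{1,\dots,k\}$ with $k\ge2$. Join two distinct vertices if they agree in the first or the second coordinate. Then $n=9k$ and $d=5k-1$. With $J_\ell$ the all-ones matrix, the adjacency matrix is
$$(J_3\otimes I_3+I_3\otimes J_3-I_9)\otimes J_k-I_n .$$
Its distinct eigenvalues are $5k-1$ (simple), $2k-1$, $-1$ and $-k-1$. Under either definition of $\rho$,
$$\rho=\frac{2k-1}{5k-1}=p-\frac3{5d},$$
so (2) holds for large $k$.

Here $r=1$, so $B$ and $F$ are scalars. Write a unit vector as $u=as+y$ with $y\perp s$. W.h.p., $p+B\ge\frac78p$ and $y^THy\le\frac58\|y\|^2$ for all such $y$. Then
$$p\,u^THu\le p+B+2\sqrt F\,\|y\|-\frac p4\|y\|^2\le p+B+\frac{4F}p .$$
By Lemma B.1, it follows that $p\lambda_1(H)\le\rho+B+21/d$ w.h.p.

The variable $dB$ is $2/n$ times a sum of $nd/2$ independent copies of a fixed centered variable of variance $21/25$. By the central limit theorem, it converges in law to a centered normal variable of variance $14/15$. So $\mathbb P(dB<-21)$ has a positive limit, and $p\lambda_1(H)<\rho$ with probability bounded away from zero. On that event, (1) shows that both columns of $W$ lie in $\mathbb R^n\otimes\mathbf 1$. ∎

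On this event the two permutations tie in every rounding problem, whatever the true maps are. A rule that breaks ties without further information then recovers uniformly random true maps with probability at most $2^{1-n}$. Hence (2) alone does not imply recovery w.h.p.
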